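\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=black]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\ket}[1]{| #1 \rangle}
\newcommand{\tO}{\widetilde{O}}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\Adv}{Adv}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{fact}[thm]{Fact}

\renewcommand{\figurename}{Algorithm}
\newcommand{\boxalgm}[3]{
\begin{figure}[tb]
\begin{center}
\framebox{\begin{minipage}{.95\textwidth} #3 \end{minipage}}
\caption{#2}\label{#1}
\end{center}
\end{figure}}

\begin{document}

\title{Quantum speedup of meet-in-the-middle backtracking algorithms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Montanaro showed that a quantum computer can search a backtracking tree with $T$ vertices and depth $n$ using about $\sqrt{Tn}$ queries, nearly as few as if the vertices were stored in an array. We ask which other quantum algorithms for arrays survive when the input is a backtracking tree of unknown shape. For each fixed $k$, we find $k$ vertices whose labels satisfy a given relation using $\tO(T^{k/(k+1)} n^{1/(k+1)})$ queries. In particular, the collision problem underlying meet-in-the-middle algorithms takes $\tO(T^{2/3}n^{1/3})$ queries. This falls to $\tO(T^{2/3} n^{1/2} K^{-1/6})$ if $K \ge n$ vertices are promised to take part in collisions. We also show that any $q$-query algorithm for arrays can be run on a padded list of the vertices using $\tO(\sqrt{Tnq})$ queries. All three bounds are optimal in the worst case up to factors polylogarithmic in $T$, provided that $n \ge 4\log_2 T$ and that $n$, $K$ and $nq$ are at most a small constant times $T$. Trees can be polynomially harder than arrays even without a promise on the labels: for every $\epsilon>0$, some property of the multiset of labels, over a large alphabet, takes $O(T^{2/3})$ queries on arrays and $\Omega(T^{5/6-\epsilon})$ queries on trees of logarithmic depth. Our bounds count queries, and the collision algorithms use a large quantum memory, as they do for arrays.
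\end{abstract}

\section{Introduction}

Two of the most widely applied quantum algorithms operate on an array of $T$ items. Grover's algorithm~\cite{grover97} finds an item with a given property using $O(\sqrt{T})$ queries. Ambainis's algorithm~\cite{ambainis07} finds two equal items using $O(T^{2/3})$ queries, and more generally $k$ items satisfying a given relation using $O(T^{k/(k+1)})$ queries~\cite{childs05}. The first accelerates exhaustive search and the second accelerates meet-in-the-middle methods. Both require that the $i$'th item can be produced cheaply from the number $i$.

This requirement fails when the items are generated by backtracking. We use the description of backtracking given by Montanaro~\cite{montanaro18}. There are $n$ variables, each with $O(1)$ possible values. A predicate $P$ maps each partial assignment to ``true'', ``false'' or ``indeterminate'', and a heuristic $h$ selects the variable to be assigned next. Together they define a tree of depth at most $n$. Its root is the empty assignment. If $P(x)$ is indeterminate, the children of $x$ are its extensions to the variable $h(x)$ on which $P$ is not false; otherwise $x$ is a leaf. Pruning can make this tree far smaller than the set of all assignments, but it also leaves us with no evident way to number the vertices. The main result of~\cite{montanaro18} is that, for search, this hardly matters: a marked vertex in a tree with $T$ vertices can be detected using $O(\sqrt{Tn})$ evaluations of $P$ and $h$.

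Is a backtracking tree as good as an array for other problems too? To see why one might care, suppose that the variables of a constraint satisfaction problem split into two halves. Each half has constraints of its own, and the halves interact only through an equation $\sum_i a_i x_i = b$. Following Horowitz and Sahni~\cite{horowitz74}, we would enumerate the feasible assignments to each half by backtracking, and look for two whose partial sums add up to $b$. The two trees can be joined under a common root, so this is an instance of Algorithm~\ref{alg:classical}. Tree search applied to pairs of vertices gives no speedup here, and Ambainis's algorithm applied to all assignments to each half gives up the benefit of pruning.

\boxalgm{alg:classical}{Classical meet-in-the-middle backtracking}{
{\bf Input:} Oracles for a predicate $P$, a heuristic $h$, and a function $f$ which gives each partial assignment a label from a finite set $\Sigma$. A known relation $R \subseteq \Sigma^k$.
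\begin{enumerate}
\item Traverse the tree defined by $P$ and $h$, storing $(x,f(x))$ for every vertex $x$.
\item If there are distinct vertices $x_1,\dots,x_k$ with $(f(x_1),\dots,f(x_k)) \in R$, output them. Otherwise, output ``no match''.
\end{enumerate}
}

We call a tuple as in step 2 a {\em match}. A label may record the assignment itself and the value of $P$, and vertices of no interest may be given a blank label. A {\em collision} is a pair of vertices with equal labels that are not blank. A {\em query} is one evaluation of $P$, $h$ or $f$, which may be made in superposition. Algorithm~\ref{alg:classical} makes $O(T)$ queries.

\subsection{Results}

Throughout, $T \ge n$ is a given upper bound on the number of vertices, logarithms are to base 2, and $\tO$ hides factors polylogarithmic in $T$. Quantum algorithms may fail with probability $1/3$. Our first result is that the exponent of Ambainis's algorithm can be attained on every backtracking tree.

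\begin{thm}
\label{thm:match}
Fix $k \ge 2$. For every relation $R \subseteq \Sigma^k$ there is a quantum algorithm which finds a match, or reports that there is none, using $\tO(T^{k/(k+1)} n^{1/(k+1)})$ queries. If $4 \log T \le n \le T/(3k)$, there is a relation for which $\Omega(T^{k/(k+1)} n^{1/(k+1)})$ queries are necessary. For $k=2$ the lower bound holds for finding a collision.
\end{thm}

Putting $k=1$ in this formula gives the bound of~\cite{montanaro18}. An argument of Belovs, reported in~\cite{montanaro18}, shows that having many marked vertices need not make a tree easier to search. Having many matches does help when $k=2$, though by less than it does for an array.

\begin{thm}
\label{thm:many}
Let $k=2$ and $n \le K \le T$. If we are promised that at least $K$ vertices belong to matches, a match can be found using $\tO(T^{2/3} n^{1/2} K^{-1/6})$ queries. If $4\log T \le n \le K \le T/6$, then $\Omega(T^{2/3} n^{1/2} K^{-1/6})$ queries are necessary to find a collision under this promise.
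\end{thm}

For an array and $K \le \sqrt{T}$, the usual quantum walk on a random sample of $O(T/K)$ items takes $O(T^{2/3}K^{-1/3})$ queries. Thus, at polylogarithmic depth, a tree retains just the square root of the gain from having many collisions.

We next consider arbitrary algorithms. Let $N$ be the least power of 2 with $N \ge 2T$. A {\em layout} of the tree is an array of length $N$ in which the pairs $(x,f(x))$ appear once each, in depth-first order, with the remaining cells empty. The empty cells may be anywhere.

\begin{thm}
\label{thm:simulate}
Let $\mathcal{A}$ be a quantum algorithm making $q \ge 1$ queries to an array of length $N$. There is a quantum algorithm making $\tO(\sqrt{Tnq})$ queries to the tree whose output is within total variation distance $1/T$ of the output of $\mathcal{A}$ on a layout drawn from some distribution.
\end{thm}

So if a problem about the labels can be solved with $q$ queries on every layout, its cost on the tree is at most about the geometric mean of $q$ and $Tn$. This loss cannot be avoided in general.

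\begin{thm}
\label{thm:separate}
Let $n \ge 4\log T$ and $1 \le q \le T/(3n)$.
\begin{enumerate}
\item There is a promise problem about the multiset of labels which takes $O(q)$ queries on arrays of length $N$, and $\Omega(\sqrt{Tnq})$ queries on trees.
\item Fix $\epsilon > 0$ and suppose also that $q \ge T^{2/3}$. There is a property, defined for every multiset of labels of $\poly(T)$ bits each, which takes $O(q)$ queries to decide on arrays of length $N$, and $\Omega(q^{-\epsilon}\sqrt{Tnq})$ queries on trees.
\end{enumerate}
\end{thm}

All the lower bounds hold for boolean variables assigned in a fixed order, and allow the algorithm to query any partial assignment it likes. The upper bounds do not charge for evaluating $R$ or for access to stored data. In contrast to the polynomial-space algorithm of~\cite{montanaro18}, the algorithm of Theorem~\ref{thm:match} stores about as many vertices as it makes queries, just as Ambainis's algorithm does.

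\subsection{Techniques}

One could number the vertices by hashing them, and recover a vertex from its number by searching the tree. Each access would then cost about $\sqrt{Tn}$ queries, and Ambainis's algorithm would be slower than reading the whole tree. We first show that access becomes cheaper after some preparation. Repeatedly cutting the depth-first order at the median of a small random sample divides it into $m$ intervals of length $O(T/m)$, at a cost of $\tO(\sqrt{Tnm})$ queries. Given a directory of these intervals, an access costs $\tO(\sqrt{Tn/m})$. This gives Theorem~\ref{thm:simulate}, but for collisions it only gives the exponent $5/6$.

To reach $2/3$ we use the fact that, once a vertex has been located, its successors in depth-first order are cheap to read. Our quantum walk therefore loads and unloads whole blocks of consecutive vertices. Larger blocks make the steps of the walk more expensive, and we compensate by asking the walk to capture only $k-1$ members of a match. The last member is found by searching the tree. For $k=2$, ignoring $n$, the directory has $T^{1/3}$ entries and the walk holds $T^{1/3}$ blocks of $T^{1/3}$ vertices each. Locating a block then costs the same as reading it.

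The lower bounds hide each entry of an array at the end of one of many long paths with secret addresses. We show that this multiplies the adversary bound of every function of the array by the same factor.

\subsection{Other prior work}

The algorithm of~\cite{montanaro18} builds on Belovs's connection between quantum walks and electrical networks~\cite{belovs13}. It has been refined using effective resistances~\cite{jarret18}, and extended to branch-and-bound~\cite{montanaro20} and to vertices with differing costs~\cite{vihrovs25}. Ambainis and Kokainis~\cite{ambainis17} gave quantum algorithms for estimating the size of a tree and for evaluating AND-OR formulae of unknown shape. They also treated an initial segment of the depth-first order as a tree in its own right, an idea which we apply to arbitrary intervals. Lee and Santha~\cite{lee26} use seeded sampling within tree search in their work on semigroup products. We do not know of earlier work on finding related tuples of vertices in a tree of unknown shape. If an efficient numbering of the leaves is available, as in F\"urer's setting~\cite{furer08}, array algorithms apply directly.

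Storing some items and searching for a partner to them is the approach of Buhrman et al.~\cite{buhrman05}, which achieves the exponent $3/4$ for arrays. Walks which exchange several items in each step were used for parallel element distinctness by Jeffery, Magniez and de Wolf~\cite{jeffery17}. Cutting an ordered set using a random sample is a classical sorting technique~\cite{frazer70}.

Our hard trees combine the starfish graphs of Aaronson and Ambainis~\cite{aaronson05} with Belovs's device of attaching a subtree to a hidden leaf~\cite{montanaro18}. Lemma~\ref{lem:lock} extends a composition theorem of Brassard et al.~\cite{brassard11}, which covers entries hidden by unstructured search. Following a single secret path amounts to learning a string by prefix queries, which is studied in~\cite{cornelissen25}. The property in the second part of Theorem~\ref{thm:separate} is inspired by cheat sheets~\cite{aaronson16}. Its lower bound uses a direct argument in the style of Zhandry~\cite{zhandry19} and Belovs~\cite{belovs26}; see also~\cite{ambainis26} for elementary proofs of the lower bounds for element distinctness and $k$-sum.

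\subsection{Organisation}

Section~\ref{sec:bisect} constructs the blocks and proves Theorem~\ref{thm:simulate}. Section~\ref{sec:match} gives the algorithms of Theorems~\ref{thm:match} and~\ref{thm:many}. Section~\ref{sec:lower} proves the lower bounds, apart from one lemma deferred to Appendix~\ref{app:planted}. Section~\ref{sec:open} lists some remaining questions.

\subsection{Preliminaries}

We rely on the following known results.

\begin{thm}[Tree search, Montanaro~\cite{montanaro18}]
\label{thm:tree}
Consider a rooted tree with degree $O(1)$, depth at most $n$, at most $B$ vertices and exactly one marked vertex. Suppose that the neighbours of a vertex, and whether it is marked, can be determined with $O(1)$ queries. Then the marked vertex can be found using $O(\sqrt{Bn}\log^3 n)$ queries.
\end{thm}

\begin{thm}[Quantum walk search, Magniez et al.~\cite{magniez11}]
\label{thm:mnrs}
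Consider a reversible ergodic Markov chain with spectral gap at least $\delta$, each of whose states has some data attached. Suppose that the set of marked states is either empty or has stationary probability at least $\epsilon$. Let $\mathsf{S}$ be the cost of computing the data of a state, $\mathsf{U}$ the cost of computing it from the data of a neighbouring state, and $\mathsf{C}$ the cost of deciding whether a state is marked, given its data. Then a quantum algorithm finds a marked state, or reports that there is none, at cost
\[ O\left(\mathsf{S} + \frac{1}{\sqrt{\epsilon}}\left(\frac{\mathsf{U}}{\sqrt{\delta}} + \mathsf{C}\right)\right). \]
\end{thm}

\begin{thm}[Adversary bound~\cite{hoyer07,lee11}]
\label{thm:adv}
Let $F$ be a nonconstant boolean-valued function on a set of strings over a finite alphabet. Let $\Delta_j[\sigma,\sigma']$ be 1 if $\sigma_j \neq \sigma'_j$ and 0 otherwise, and let $\circ$ denote the entrywise product. Define
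\[ \Adv(F) = \max_\Gamma \frac{\|\Gamma\|}{\max_j \|\Gamma \circ \Delta_j\|}, \]
where $\Gamma$ ranges over nonzero real symmetric matrices with $\Gamma[\sigma,\sigma'] = 0$ whenever $F(\sigma) = F(\sigma')$. Then the bounded-error quantum query complexity of $F$ satisfies $Q(F) = \Theta(\Adv(F))$.
\end{thm}

\begin{fact}[Clean subroutines~\cite{bennett97}]
\label{fact:clean}
Suppose that a quantum algorithm computes a function $g$ with failure probability at most $\eta$ on each input. Then the map $\ket{a}\ket{b} \mapsto \ket{a}\ket{b \oplus g(a)}$ can be implemented with error $O(\sqrt{\eta})$ using twice as many queries.
\end{fact}

Each subroutine that we call in superposition computes a function, and its failure probability can be made $T^{-c}$ for any constant $c$. We make $\poly(T)$ calls in total. By Fact~\ref{fact:clean}, treating these calls as exact changes the output distribution by at most $1/(2T)$ when $c$ is large enough. All subroutines are stopped if they exceed their stated query bounds, and we assume that $T$ is larger than a suitable constant.

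\section{Bisecting a backtracking tree}
\label{sec:bisect}

As in~\cite{montanaro18}, a vertex is named by the sequence of (variable, value) pairs on its path from the root. Its parent can be read from its name, and its children can be found with $O(1)$ queries. We order the vertices lexicographically by their sequences of values, with each sequence preceding its extensions. This is the order in which depth-first search first visits them. No queries are needed to compare two vertices, or to decide whether one is an ancestor of the other.

An {\em interval} is a set of vertices $[a,b) = \{x : a \le x < b\}$, where each of $a$ and $b$ is a vertex or $\infty$. To be given an interval, or to compute one, means to be given or to compute its endpoints.

\begin{lem}
\label{lem:interval}
Suppose we are given an interval $I$ and a bound $B$ with $|I| \le B \le N$. Then $I$ can be listed using $O(B+n)$ queries. If membership of a set $X$ can be tested with $O(1)$ queries, then we can find an element of $I \cap X$, or report that there is none, using $\tO(\sqrt{Bn} + n)$ queries and with failure probability at most $T^{-c}$.
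\end{lem}

\begin{proof}
Let $I = [a,b)$ be nonempty, and let $I^+$ consist of $I$ and the ancestors of $a$. Suppose that $x \in I$ has a parent $y \notin I$. Then $y < a \le x$. The subtree rooted at $y$ is an interval containing $y$ and $x$, so it contains $a$, and hence $y \in I^+$. Thus $I^+$ is closed under taking parents. It forms a tree with at most $B+n$ vertices, and whether a vertex belongs to it can be read from the name of that vertex. Traversing this tree proves the first claim.

For the second, we isolate an element as in~\cite{valiant86}. For each $s \le \log N + 2$, retain the vertices pairwise independently with probability $2^{-s}$, and mark the retained elements of $I \cap X$. Apply Theorem~\ref{thm:tree} to $I^+$, and test whether its output belongs to $I \cap X$. If $I \cap X$ is nonempty, then for some $s$ the expected number $\mu$ of marked vertices lies in $[1/4,1/2]$. For this $s$, exactly one vertex is marked with probability at least $\mu - \mu^2 \ge 3/16$. It therefore suffices to repeat the procedure $O(\log T)$ times.
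\end{proof}

\subsection{Choosing the cuts}

Write $\nu = \log N$, and let $\lambda$ be the least power of 2 with $\lambda \ge 3072\,\nu^3$. For $0 \le t < \nu$, let $X_t$ be a random set containing each sequence of at most $n$ values with probability
\[ \rho_t = \min\{1, \lambda 2^t/N\}, \]
these choices being $6\nu$-wise independent. We say that a vertex belongs to $X_t$ if its sequence of values does. The sets are specified by a classical seed of $\poly(n,\log T)$ bits, which is chosen once, and testing membership uses no queries.

We define an interval $I_w$ for every binary string $w$ of length at most $\nu$. For the empty string it is the whole vertex set. Suppose that $|w| = t < \nu$ and that $I_w \cap X_t$ has $u$ elements. If $u \ge 2$, cut $I_w$ just before the $(\lceil u/2 \rceil + 1)$'st of these elements, and call the two parts $I_{w0}$ and $I_{w1}$. If $u \le 1$, set $I_{w0} = I_w$ and $I_{w1} = \emptyset$. In both cases each part contains at most $\lceil u/2 \rceil$ elements of $X_t$. The intervals are determined by the tree and the seed, which is what allows us to compute them in superposition.

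\begin{lem}
\label{lem:balanced}
With probability at least $1-N^{-3}$ over the seed, every string $w$ of length $t \le \nu$ satisfies $|I_w| \le N/2^t$ and, if $t < \nu$, also $|I_w \cap X_t| \le 2\lambda$.
\end{lem}

\begin{proof}
We use a tail bound of Bellare and Rompel~\cite{bellare94}. For even $s \ge 4$, a sum of $s$-wise independent $[0,1]$-valued variables deviates from its mean $\mu$ by at least $\alpha$ with probability at most $8((s\mu + s^2)/\alpha^2)^{s/2}$. Take $s = 6\nu$ and $\alpha = \lambda/(8\nu)$. If $\mu \le \lambda$, then $(s\mu+s^2)/\alpha^2 \le 768\nu^3/\lambda \le 1/4$, so the probability is at most $8N^{-6}$. The tree has at most $T^2$ nonempty intervals, and $8\nu T^2 N^{-6} \le N^{-3}$. So, with the stated probability,
\begin{equation}
\label{eq:good}
\big|\, |J \cap X_t| - \rho_t |J| \,\big| \le \alpha \quad \text{for all $t < \nu$ and all intervals $J$ with $|J| \le N/2^t$.}
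\end{equation}

Assume (\ref{eq:good}), and let $t_0$ be the least $t$ with $\rho_t = 1$. We claim that
\[ 2^{t} |I_w| \le T + \frac{tN}{2\nu} \qquad \text{whenever $|w| = t \le t_0$.} \]
The right-hand side is at most $N$, and the claim holds for $t=0$. Suppose that it holds for some $w$ of length $t < t_0$, and let $J$ be either part of $I_w$. Applying (\ref{eq:good}) to $J$ and to $I_w$, and using $\alpha \ge 1$, we get
\[ \rho_t |J| \le \frac{|I_w \cap X_t| + 1}{2} + \alpha \le \frac{\rho_t |I_w|}{2} + 2\alpha. \]
Multiplying by $2^{t+1}/\rho_t = 2N/\lambda$ gives $2^{t+1}|J| \le 2^t|I_w| + N/(2\nu)$, which proves the claim.

For $t_0 \le t < \nu$, every vertex belongs to $X_t$, so each part of $I_w$ has at most $\lceil |I_w|/2 \rceil$ vertices. As $N/2^t$ is an even integer, the bound $|I_w| \le N/2^{|w|}$ persists. Finally, (\ref{eq:good}) gives $|I_w \cap X_t| \le \lambda + \alpha \le 2\lambda$.
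\end{proof}

From now on we fix a seed for which the conclusion of Lemma~\ref{lem:balanced} holds. For $m = 2^t$, call the $m$ intervals $I_w$ with $|w| = t$ the {\em $m$-blocks}, and call $w$ the {\em address} of $I_w$. The $m$-blocks partition the vertices.

\begin{lem}
\label{lem:cost}
Let $m \le M \le N$ be powers of 2 with $m \le T/n$, and suppose we are given an $m$-block $I$ and its address.
\begin{enumerate}
\item The set $I \cap X_{\log m}$ can be listed using $\tO(\sqrt{Tn/m})$ queries.
\item Any one $M$-block within $I$ can be computed from its address using $\tO(\sqrt{Tn/m})$ queries.
\item If $M \le T/n$, all the $M$-blocks within $I$ can be computed using $\tO(\sqrt{TnM}/m)$ queries.
\end{enumerate}
\end{lem}

\begin{proof}
Let $|w| = t < \nu$. Given $I_w$, we list $I_w \cap X_t$ by at most $2\lambda+1$ applications of Lemma~\ref{lem:interval}, each time excluding the elements already found. This takes $\tO(\sqrt{Tn/2^t} + n)$ queries and determines $I_{w0}$ and $I_{w1}$. Since $n \le \sqrt{Tn/m}$, the first claim follows. The second follows by making at most $\nu$ such cuts in succession. For the third we make $2^t/m$ cuts at each level $t$ with $m \le 2^t < M$. At these levels $n \le \sqrt{Tn/2^t}$, so level $t$ costs $\tO(\sqrt{Tn2^t}/m)$ queries.
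\end{proof}

In particular, for $m \le T/n$, all the $m$-blocks of the tree can be computed using $\tO(\sqrt{Tnm})$ queries. We store them classically and call the result a {\em directory} of size $m$.

\subsection{Simulating an array}

We can now prove Theorem~\ref{thm:simulate}. If $q > T/n$, we read the whole tree using $O(T) = O(\sqrt{Tnq})$ queries, and run $\mathcal{A}$ on any layout.

Otherwise, let $m$ be the largest power of 2 not exceeding $q$, and build a directory of size $m$. By Lemma~\ref{lem:balanced}, each $N$-block contains at most one vertex. Placing that vertex and its label in the cell whose index is the address of the block gives a layout. By Lemma~\ref{lem:cost}, the contents of a cell can be computed from the directory using $\tO(\sqrt{Tn/m})$ queries. Running $\mathcal{A}$ with this subroutine as its oracle costs
\[ \tO\left(\sqrt{Tnm} + q\sqrt{Tn/m}\right) = \tO(\sqrt{Tnq}) \]
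queries in total. The choice of seed and the errors in the subroutines together contribute at most $N^{-3} + 1/(2T) \le 1/T$ to the total variation distance. \qed

\section{From bisection to finding matches}
\label{sec:match}

We prove the upper bounds of Theorems~\ref{thm:match} and~\ref{thm:many} together. For Theorem~\ref{thm:match}, set $K = n$. In both cases let $G$ be the largest power of 2 not exceeding $T/K$. Let $m$ and $M$ be the largest powers of 2 not exceeding $G^{(k-1)/(k+1)}$ and $G^{k/(k+1)}$ respectively. Then $1 \le m \le M \le G \le T/n$, and
\begin{equation}
\label{eq:balance}
\frac{\sqrt{G}}{M} = \Theta\left(\frac{1}{\sqrt{m}}\right), \qquad \left(\frac{M}{m}\right)^{k-1} = \Theta(m).
\end{equation}

The walk stores only the vertices in a set $Y$. For Theorem~\ref{thm:match}, $Y$ is the set of all vertices. For Theorem~\ref{thm:many}, $Y$ is the set of vertices in $X_{\log G}$. The {\em contents} of a block are the pairs $(x,f(x))$ for its vertices $x \in Y$, in order.

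\begin{lem}
\label{lem:load}
Given a directory of size $m$, the contents of an $M$-block can be computed from its address using $\tO(\sqrt{Tn/m})$ queries.
\end{lem}

\begin{proof}
We first check that the contents of a given $G$-block can be computed using $\tO(\sqrt{Tn/G})$ queries. For Theorem~\ref{thm:many}, this is the first part of Lemma~\ref{lem:cost}. For Theorem~\ref{thm:match}, the block has at most $N/G < 8n$ vertices, so Lemma~\ref{lem:interval} lists it using $O(n) = O(\sqrt{Tn/G})$ queries.

Now, given the address of an $M$-block, compute that block from the directory. Then compute the $G/M$ many $G$-blocks within it, and the contents of each. By Lemma~\ref{lem:cost}, the number of queries is
\[ \tO\left(\sqrt{\frac{Tn}{m}} + \frac{\sqrt{TnG}}{M} + \frac{G}{M}\sqrt{\frac{Tn}{G}}\right), \]
and by (\ref{eq:balance}) the three terms have the same order.
\end{proof}

\boxalgm{alg:quantum}{Finding a match}{
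{\bf Input:} Oracles $P$, $h$ and $f$, a relation $R$, and the parameters $m$, $M$ and $G$.
\begin{enumerate}
\item Choose a seed and build a directory of size $m$.
\item Apply Theorem~\ref{thm:mnrs} to the following Markov chain.
\begin{enumerate}
\item A state is a sequence of $(k-1)m$ addresses of $M$-blocks, with repetitions allowed. Its data are the contents of those blocks.
\item A step replaces a uniformly random entry of the sequence by a uniformly random address.
\item A state is marked if some vertex of the tree, together with $k-1$ vertices in its data, forms a match in some order.
\end{enumerate}
\item If a marked state is found, search the tree for such a vertex and output the match. Otherwise, output ``no match''.
\end{enumerate}
}

The search procedure is Algorithm~\ref{alg:quantum}.

\begin{lem}
\label{lem:walk}
Algorithm~\ref{alg:quantum} makes $\tO(\sqrt{Tnm})$ queries. With bounded error, it outputs ``no match'' if there is none, and it finds a match if some match has at least $k-1$ members in $Y$.
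\end{lem}

\begin{proof}
The transition matrix is the average of $(k-1)m$ commuting projectors, each of which averages over one entry. It is symmetric, its stationary distribution is uniform, and its eigenvalues are $1 - i/((k-1)m)$ for $0 \le i \le (k-1)m$. So we may take $\delta = 1/((k-1)m)$.

If there is no match, no state is marked. Suppose instead that $x_1,\dots,x_{k-1} \in Y$ are members of one match. Divide the entries of a state into $k-1$ groups of size $m$. In a uniformly random state, group $i$ includes the address of the $M$-block containing $x_i$ with probability $1 - (1-1/M)^m \ge m/(2M)$. These events are independent, and if all of them occur the state is marked. So we may take $\epsilon = (m/(2M))^{k-1}$, which is $\Theta(1/m)$ by (\ref{eq:balance}).

Lemma~\ref{lem:load} gives $\mathsf{U} = \tO(\sqrt{Tn/m})$ and $\mathsf{S} = \tO(\sqrt{Tnm})$. Given the data of a state, one evaluation of $f$ decides whether a particular vertex completes a match. Applying Lemma~\ref{lem:interval} to the whole tree therefore gives $\mathsf{C} = \tO(\sqrt{Tn})$, and also implements step 3. Including the directory, the number of queries is
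\[ \tO\left(\sqrt{Tnm} + \sqrt{m}\left(\sqrt{m}\sqrt{Tn/m} + \sqrt{Tn}\right)\right) = \tO(\sqrt{Tnm}). \qedhere \]
\end{proof}

For Theorem~\ref{thm:match}, every match lies within $Y$, and
\[ \sqrt{Tnm} = \Theta\left(\sqrt{Tn}\,(T/n)^{\frac{k-1}{2(k+1)}}\right) = \Theta\left(T^{k/(k+1)} n^{1/(k+1)}\right). \]
For Theorem~\ref{thm:many}, we need $Y$ to contain one of the $K$ or more vertices that belong to matches. This is certain if $\rho_{\log G} = 1$. Otherwise the expected number of such vertices in $Y$ is at least $K\lambda G/N > \lambda/8$, so by Chebyshev's inequality there are none for at most a fraction $8/\lambda$ of seeds. Here $m = \Theta((T/K)^{1/3})$, so $\sqrt{Tnm} = \Theta(T^{2/3}n^{1/2}K^{-1/6})$. In both cases a constant number of repetitions makes the overall failure probability at most $1/3$.

\section{From lower bounds for arrays to lower bounds for trees}
\label{sec:lower}

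A {\em lock} consists of a finite set $Z$ of keys and a family of subsets of $Z$, called {\em tests}, which includes every singleton. Let $F$ be a boolean-valued function on a set of strings of length $L$. An input to the {\em locked version} of $F$ consists of an input $\sigma$ to $F$ and keys $z_1,\dots,z_L \in Z$, and the task is still to compute $F(\sigma)$. A query consists of a position $j$ and a test $W$. It reveals whether $z_j \in W$, and it also reveals $\sigma_j$ if $W = \{z_j\}$. We identify an input with the string of answers to all possible queries.

Let $\Delta_W[z,z']$ be 1 if exactly one of $z$ and $z'$ is in $W$, or if $W = \{z\} = \{z'\}$, and 0 otherwise. This matrix records when the test $W$ distinguishes two entries that hold different symbols.

\begin{lem}
\label{lem:lock}
Suppose that $A$ is a real positive semidefinite matrix indexed by $Z$, with $\|A\| = 1$ and $\|A \circ \Delta_W\| \le \gamma$ for every test $W$. Then the locked version $F'$ of $F$ satisfies $\Adv(F') \ge \Adv(F)/\gamma$.
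\end{lem}

\begin{proof}
Let $\Gamma$ be an optimal matrix for $F$. Define $\Gamma'$ to be the block matrix whose $(\sigma,\sigma')$ block, indexed by $Z^L$, is
\[ \Gamma[\sigma,\sigma']\; \bigotimes_{i=1}^L A^{\Delta_i[\sigma,\sigma']}, \]
where $A^0$ is the identity. This block vanishes when $F(\sigma) = F(\sigma')$. Restricting each tensor factor to an eigenvector of $A$ with eigenvalue 1 recovers $\Gamma$, so $\|\Gamma'\| \ge \|\Gamma\|$.

Consider a query $(j,W)$. A nonzero entry of $\Gamma'$ with $\sigma_j = \sigma'_j$ has $z_j = z'_j$, so the query does not distinguish the two inputs. If $\sigma_j \neq \sigma'_j$, it distinguishes them exactly when $\Delta_W[z_j,z'_j] = 1$. Keeping only the distinguished entries therefore leaves $(A \circ \Delta_W) \otimes \Gamma''$, up to the order of the factors, where $\Gamma''$ has blocks
\[ (\Gamma \circ \Delta_j)[\sigma,\sigma']\; \bigotimes_{i \neq j} A^{\Delta_i[\sigma,\sigma']}. \]
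Diagonalising $A$ in each factor turns $\Gamma''$ into a direct sum. Each summand is obtained from $\Gamma \circ \Delta_j$ by multiplying, for each $i \neq j$, the entries with $\sigma_i \neq \sigma'_i$ by an eigenvalue $\mu_i \in [0,1]$ of $A$. One such multiplication maps a matrix $H$ to $\mu_i H + (1-\mu_i) H_i$, where $H_i$ keeps only the entries with $\sigma_i = \sigma'_i$. The matrix $H_i$ is a direct sum of principal submatrices of $H$, so this map does not increase the norm. Hence the distinguished part of $\Gamma'$ has norm at most $\gamma\|\Gamma \circ \Delta_j\|$.
\end{proof}

We use two locks. Let $\Lambda_W$ be the projector onto the coordinates in $W$. If a symmetric matrix $A$ has nonnegative entries, then $A \circ \Delta_W$ is bounded entrywise by $\Lambda_W A + A \Lambda_W$, and so $\|A \circ \Delta_W\| \le 2\|\Lambda_W A\|$.
\begin{itemize}
\item The {\em search lock} has $s$ keys, and its tests are the singletons. Let every entry of $A$ be $1/s$. Then $\|\Lambda_W A\| = 1/\sqrt{s}$, so we can take $\gamma = 2/\sqrt{s}$.

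\item The {\em path lock} has $Z = \{0,1\}^\ell$. For each string $w$ with $|w| \le \ell$ there is a test $W$ consisting of the keys with prefix $w$. Let $A_t$ be the projector that averages over keys with the same first $t$ bits, and let $A = \frac{1}{\ell}\sum_{t=0}^{\ell-1} A_t$. This matrix is positive semidefinite and has norm 1. If $|w| \le t < \ell$, then $A_t \circ \Delta_W = 0$. If $t < |w|$, then $\|\Lambda_W A_t\| = 2^{-(|w|-t)/2}$. As $2\sum_{i \ge 1} 2^{-i/2} < 5$, we can take $\gamma = 5/\ell$.
\end{itemize}

\begin{prop}
\label{prop:embed}
Let $K \ge n \ge 4\log T$ and $3LK \le T$. Let $F$ be a nonconstant boolean-valued function on strings of length $L$, and let $\phi$ be any labelling rule. There is a family of instances $(P,h,f)$ on $n$ boolean variables, each associated with an input $\sigma$ to $F$, with the following properties.
\begin{enumerate}
\item Each tree has at most $T$ vertices, and $h$ assigns the variables in a fixed order.
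\item There are $LK$ distinguished leaves, carrying the labels $\phi(\sigma_j,i)$ for $1 \le j \le L$ and $1 \le i \le K$. Every other partial assignment has a blank label.
\item Computing $F(\sigma)$ requires $\Omega(\sqrt{Kn}\,Q(F))$ queries to $P$, $h$ and $f$.
\end{enumerate}
\end{prop}

\begin{proof}
Put $s = \lfloor K/n \rfloor$ and $\ell = \lfloor n/2 \rfloor$. Apply the search lock to $F$. The result is a function of $L$ groups of $s$ entries, in which one entry of group $j$ holds $\sigma_j$ and the others are vacant. Apply the path lock to this function, giving each of the $Ls$ entries a key in $\{0,1\}^\ell$. By Lemma~\ref{lem:lock} and Theorem~\ref{thm:adv}, the resulting function $F''$ satisfies
\[ Q(F'') = \Omega(\sqrt{s}\,\ell\,Q(F)) = \Omega(\sqrt{Kn}\,Q(F)). \]

From an input to $F''$ we build a tree, viewed as a set of binary strings closed under taking prefixes. Begin with a fixed balanced binary tree with $Ls$ leaves, one for each entry. Below each leaf attach the path of length $\ell$ that spells the key of its entry. If the entry holds $\sigma_j$, make the end of this path the root of a fixed balanced binary tree with $K$ leaves. These are distinguished leaves, and the $i$'th is labelled $\phi(\sigma_j,i)$. The number of vertices is at most $Ls(2+\ell) + 2LK \le 3LK \le T$. The depth is at most $\lceil \log (Ls) \rceil + \ell + \lceil \log K \rceil < 2\log T + n/2 \le n$.

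Let $P$ be true on the distinguished leaves and their extensions, indeterminate on the other vertices, and false on all other strings. On a general partial assignment, let $P$ look only at the longest assigned prefix. A string either belongs to the fixed top part of the tree, where the answers are known, or extends a unique leaf of that part by a string $w$. In the second case, test whether the first $\min\{|w|,\ell\}$ bits of $w$ are a prefix of the corresponding key. The answer to this one query determines the values of $P$ and $f$. So each query to the tree can be simulated by $O(1)$ queries to the input of $F''$.
\end{proof}

Three of our lower bounds now follow by choosing $F$ and $\phi$.

\medskip\noindent{\bf Theorem~\ref{thm:match}.} Take $K = n$ and $L = \lfloor T/(3n) \rfloor \ge k$. Let $\phi(\sigma_j,1) = \sigma_j$, with the other labels blank. Let $F$ decide whether some $k$ entries sum to zero in a cyclic group of order at least $L^k$, and let $R$ be the corresponding relation on labels that are not blank. Belovs and \v{S}palek~\cite{belovs13a} proved that $Q(F) = \Omega(L^{k/(k+1)})$, so $\Omega(n(T/n)^{k/(k+1)})$ queries are needed. For $k=2$ we may instead let $F$ be element distinctness, for which $Q(F) = \Omega(L^{2/3})$~\cite{aaronson04}.

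\medskip\noindent{\bf Theorem~\ref{thm:many}.} Take $L = \lfloor T/(3K) \rfloor \ge 2$, let $F$ be element distinctness, and let $\phi(\sigma_j,i) = (\sigma_j,i)$. If two entries of $\sigma$ are equal, at least $2K$ vertices belong to collisions. Otherwise there are no collisions. Running an algorithm that finds a collision under the promise, and checking its output, therefore computes $F$. This needs $\Omega(\sqrt{Kn}\,(T/K)^{2/3})$ queries.

\medskip\noindent{\bf Theorem~\ref{thm:separate}, first part.} Take $L = q$ and $K = \lfloor T/(3q) \rfloor \ge n$. We are promised that the label 1 occurs $uK$ times for some integer $u$, and must find the parity of $u$. On an array, amplitude estimation~\cite{brassard02} finds $uK$ to within $K/3$ using $O(N/K) = O(q)$ queries. For trees, let $F$ be the parity of $q$ bits, so that $Q(F) = \Omega(q)$~\cite{beals01}, and let $\phi(\sigma_j,i) = \sigma_j$. Then $\Omega(q\sqrt{Kn}) = \Omega(\sqrt{Tnq})$ queries are needed.

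\subsection{A separation without a promise}

In an array, a label which occurs often can be found by sampling. In a tree, all its occurrences may be hidden in one place. To turn this into a separation without a promise, we arrange for a few frequent labels to hold, between them, a certificate that the input has the intended form.

Fix $k \ge 3$ with $1/(k+1) \le \epsilon$. Again take $L = q$ and $K = \lfloor T/(3q) \rfloor$, and let $p$ be a prime between $200L^k$ and $400L^k$. A label that is not blank is a pair $(v,r) \in \Z_p \times \{0,1\}^p$. Say that a multiset of such labels is {\em certified} if there are labels $(v_1,r_1),\dots,(v_k,r_k)$, with $v_1,\dots,v_k$ distinct, which satisfy the conditions below. Here $V = \{v_1,\dots,v_k\}$, and $C$ is the subset of $\Z_p$ with indicator vector $r_1 \oplus \dots \oplus r_k$.
\begin{enumerate}
\item $V$ and $C$ are disjoint, and $V$ is the unique $k$-element subset of $V \cup C$ with sum zero.
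\item Each of the $k$ labels occurs at least $K$ times.
\item Every other label $(v,r)$ that occurs has $v \in C$.
\end{enumerate}
Blank labels and empty cells are ignored. We show that being certified is a property as required by the second part of Theorem~\ref{thm:separate}.

Suppose that an array is certified. By conditions 1 and 3, the certifying labels are the only $k$ labels in the array whose first components are distinct and sum to zero. By condition 2, a random sample of $O(N/K)$ cells contains all of them with probability at least $0.9$. So we take such a sample and select any $k$ labels in it whose first components are distinct and sum to zero, rejecting if there are none. We then accept if the three conditions hold. Condition 1 can be tested without queries, condition 2 with $O(\sqrt{NK})$ queries~\cite{beals01}, and condition 3 with $O(\sqrt{N})$ queries by Grover's algorithm. If the array is not certified, one of the conditions fails, whichever labels were selected. The total cost is $O(q + T/\sqrt{q})$, which is $O(q)$ because $q \ge T^{2/3}$.

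For trees we need the following lemma, which is proved in Appendix~\ref{app:planted}.

\begin{lem}
\label{lem:planted}
Fix $k \ge 2$. For each $k$-element set $S \subseteq \{1,\dots,L\}$, let $\mu_S$ be a distribution on $\Sigma^L$ which becomes uniform when any one coordinate in $S$ is deleted. Suppose that a quantum algorithm accepts with probability at least $0.6$ under every $\mu_S$, and at most $0.4$ under the uniform distribution. Then it makes $\Omega(L^{k/(k+1)})$ queries.
\end{lem}

For $\sigma = ((v_1,r_1),\dots,(v_L,r_L))$, let $F(\sigma)$ indicate whether the multiset containing $K$ copies of each entry is certified. If $\sigma$ is uniformly random, then some $k$ of the $v_j$ sum to zero with probability at most $L^k/p$. So $F(\sigma) = 0$ with probability at least $0.99$.

Under $\mu_S$, choose the entries outside $S$ uniformly. Then choose the entries in $S$ uniformly subject to the constraints that $\sum_{j \in S} v_j = 0$ and that $\bigoplus_{j \in S} r_j$ is the indicator vector of $\{v_j : j \notin S\}$. Any one entry in $S$ is determined by the other $L-1$ entries, and these are uniform. In particular, the entries in any two positions, or in any set of $k$ positions other than $S$, are uniform. So, except with probability at most $2L^k/p \le 0.01$, the $v_j$ are distinct and $S$ is the only set of $k$ positions on which they sum to zero. In that case $F(\sigma) = 1$.

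Lemma~\ref{lem:planted} now gives $Q(F) = \Omega(q^{k/(k+1)})$. By Proposition~\ref{prop:embed} with $\phi(\sigma_j,i) = \sigma_j$, deciding whether the labels of a tree are certified requires
\[ \Omega\left(\sqrt{Kn}\; q^{k/(k+1)}\right) = \Omega\left(q^{-1/(k+1)}\sqrt{Tnq}\right) \]
queries. This completes the proof of Theorem~\ref{thm:separate}. \qed

\section{Improving the algorithms?}
\label{sec:open}

Although the exponents in Theorems~\ref{thm:match}--\ref{thm:simulate} are optimal in the worst case, the lower bounds leave room for several kinds of improvement.

\begin{enumerate}
\item Particular relations. Belovs~\cite{belovs12} showed that three equal items in an array can be found using $O(T^{5/7})$ queries, whereas Theorem~\ref{thm:match} gives the exponent $3/4$. His algorithm keeps a record of the collisions between two samples, and relies on being able to add the first member of a solution without creating a new collision. Adding a whole block can create many. We do not know whether $5/7$ is attainable for trees. More generally, is there a relation of fixed arity for which finding a match, without a promise, is polynomially harder on trees of polylogarithmic depth than on arrays?

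\item Easier properties. The second part of Theorem~\ref{thm:separate} requires $q \ge T^{2/3}$, because the array algorithm has to confirm that certain labels are frequent. For smaller $q$, Theorem~\ref{thm:simulate} might be improvable for problems without a promise.

\item Logarithmic factors. We have not tried to minimise these. They matter when $T$ is exponential in $n$, since they then outweigh the explicit powers of $n$ in our bounds. It would be good to know whether $O(T^{2/3}n^{1/3})$ queries suffice to find a collision.
\end{enumerate}

\appendix

\section{Proof of the lower bound for planted inputs}
\label{app:planted}

Here we prove Lemma~\ref{lem:planted}. Suppose that the algorithm makes $q$ queries, and let $\psi_t(\sigma)$ be its state on input $\sigma$ after $t$ queries and the unitary that follows them. For a vector-valued function $\varphi$ on $\Sigma^L$, let $\|\varphi\|$ and $\|\varphi\|_S$ be the root mean square length of $\varphi(\sigma)$ under the uniform distribution and under $\mu_S$ respectively. The oracle $\mathcal{O}$ acts on such functions by applying a unitary at each $\sigma$, so it preserves both quantities.

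Let $E_i$ be the operator that averages uniformly over $\sigma_i$, and let $D_i = I - E_i$. These are commuting orthogonal projectors with respect to $\|\cdot\|$. Write $E_U$ and $D_U$ for their products over $i \in U$. We use two inequalities. First, $I - D_S$ is a signed sum of the operators $E_U$ for nonempty $U \subseteq S$. Each function $E_U \varphi$ ignores a coordinate in $S$, so $\|E_U\varphi\|_S = \|E_U \varphi\| \le \|\varphi\|$. Hence
\begin{equation}
\label{eq:transfer}
\|(I - D_S)\varphi\|_S \le 2^k \|\varphi\|.
\end{equation}
Second, suppose that $\varphi$ is a sum of functions each depending on at most $q$ coordinates. Then it is supported on joint eigenspaces in which at most $q$ of the $D_i$ have eigenvalue 1. So for every $u \ge 1$,
\begin{equation}
\label{eq:degree}
\sum_{|U| = u} \|D_U \varphi\|^2 \le q^u \|\varphi\|^2.
\end{equation}
Let $\Pi_i$ project onto the states whose query register holds the position $i$. By induction on $t$, the function $\psi_t$ is a sum of functions of at most $t$ coordinates. Thus (\ref{eq:degree}) applies to $\psi_t$ and to $\Pi_i\psi_t$.

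We track the quantity $\|D_S \psi_t\|_S$. It is initially zero, and is unaffected by unitaries that do not depend on the input. A query increases it by at most $\|[D_S,\mathcal{O}]\psi_t\|_S$, where $[D_S,\mathcal{O}] = D_S\mathcal{O} - \mathcal{O}D_S$. The operator $\mathcal{O}\Pi_i$ depends only on $\sigma_i$, so it commutes with $D_j$ for all $j \neq i$. It follows that
\[ [D_S,\mathcal{O}]\psi_t = \sum_{i \in S}\, [D_S,\mathcal{O}]\, D_{S \setminus \{i\}} \Pi_i \psi_t. \]
Since $[D_S,\mathcal{O}] = \mathcal{O}(I-D_S) - (I-D_S)\mathcal{O}$, inequality (\ref{eq:transfer}) bounds the increase by
\[ 2^{k+1} \sum_{i \in S} \|D_{S \setminus \{i\}}\Pi_i\psi_t\|. \]
By (\ref{eq:degree}),
\[ \sum_S \sum_{i \in S} \|D_{S \setminus \{i\}}\Pi_i\psi_t\|^2 \le q^{k-1} \sum_i \|\Pi_i \psi_t\|^2 \le q^{k-1}. \]
Averaging over a uniformly random $S$, applying the Cauchy--Schwarz inequality and summing over the queries, we obtain
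\begin{equation}
\label{eq:progress}
\E_S \|D_S \psi_q\|_S \le 2^{k+1} q \sqrt{k q^{k-1} \Big/ \tbinom{L}{k}} = O\left(\sqrt{q^{k+1}/L^k}\right).
\end{equation}

Now put $\chi_S = \psi_q - E_S\psi_q$. We have $\|\chi_S\|^2 \le \sum_{i \in S}\|D_i\psi_q\|^2$, so (\ref{eq:degree}) gives $\E_S\|\chi_S\| \le \sqrt{kq/L}$. As $D_S\chi_S = D_S\psi_q$, inequality (\ref{eq:transfer}) gives $\|\chi_S\|_S \le \|D_S\psi_q\|_S + 2^k\|\chi_S\|$.

Let $\Pi$ be the projector onto the accepting states. The function $\Pi E_S\psi_q$ ignores the coordinates in $S$, so $\|\Pi E_S \psi_q\|_S = \|\Pi E_S \psi_q\|$. Therefore, for every $S$,
\[ \sqrt{0.6} - \sqrt{0.4} \le \|\Pi\psi_q\|_S - \|\Pi\psi_q\| \le \|\chi_S\|_S + \|\chi_S\|. \]
By (\ref{eq:progress}) and the bounds on $\chi_S$, the average of the right-hand side over $S$ is $O(\sqrt{q^{k+1}/L^k} + \sqrt{q/L})$. It follows that $q = \Omega(L^{k/(k+1)})$. \qed

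\end{document}
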